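# Bottom-Left Placement Theorem for Box Packing in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Ye and Chen proved that every feasible rectangle packing instance can be solved by placing the rectangles one at a time onto bottom-left corners, and asked whether the same holds in three dimensions. This paper shows that it does not: there is a feasible instance with twelve boxes in which no feasible packing has a box at a vertex of the container. We then prove a replacement theorem valid in every dimension. Suppose that $n$ boxes fit into a container, and multiply all sides of the container by a fixed factor $\rho\ge1$. In the worst case over all instances and all dimensions, the number of boxes that can be placed onto bottom-left corners is $\Theta(\log n)$ for $\rho<4/3$ and $2^{\Theta(\sqrt{\log n})}$ for $4/3\le\rho<3/2$. It is at least $\sqrt n$ for $\rho\ge3/2$, and it is $n$ for $\rho\ge2$. The results hold with and without orthogonal rotations.

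## 1. Introduction

We study the Box Packing (BP) problem. An instance consists of $n$ boxes and a box-shaped container in $\mathbb R^d$, all with positive real sides. It is *feasible* if the boxes can be put into the container, parallel to the axes and with disjoint interiors. There are two versions: (1) *oriented* boxes may only be translated; (2) *rotatable* boxes may also have their sides permuted. The case $d=2$ is rectangle packing, and the case $d=3$ models the loading of containers and vehicles.

Many algorithms for this problem add one box at a time and try only a few positions for it. Such a placement rule is called **complete** if every feasible instance can be solved by some sequence of the moves it permits. In the plane, always taking the lowest and then leftmost position is incomplete [1], although it is complete for packings without waste [10]. Huang, Ye and Chen [8] proved that the rule becomes complete if any bottom-left corner may be chosen. Compact encodings of planar packings are given in [7, 14].

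Less is known for $d\ge3$. Den Boef et al. [2] showed that the corner point method of Martello et al. [11] generates only the so-called robot packings and misses some feasible packings. General bottom-left placement is less restrictive, because a new box may go under or behind boxes already placed. Whether it is complete for $d=3$ is the open problem of [8]. In [9], the same authors found a packing of four boxes on which their planar proof breaks down, and they posed the problem again. A single bad packing does not settle it, since the same boxes may have other packings. To our knowledge, the problem has remained open.

This paper answers the question in the negative: *there is a feasible three-dimensional instance with twelve boxes for which no first move onto a corner can be completed to a packing* (Theorem 1). We then ask how much of the planar theorem survives. Let $F(n,\rho)$ be the number of boxes that can always be placed onto bottom-left corners, given a feasible instance with $n$ boxes in any dimension and a container enlarged by the factor $\rho$. Our main theorem (Theorem 5) gives the following values.

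| Fixed factor $\rho$ | $F(n,\rho)$ |
|---|---|
| $1\le\rho<4/3$ | $\Theta(\log n)$ |
| $4/3\le\rho<3/2$ | $2^{\Theta(\sqrt{\log n})}$ |
| $3/2\le\rho<2$ | between $\sqrt n$ and $n$ |
| $\rho\ge2$ | $n$ |

Thus $4/3$ and $3/2$ are exact thresholds. The instances behind the first two upper bounds have dimension growing with $n$. This is necessary, because in dimension $d$ at least $n/3^d$ boxes can always be placed (Theorem 6).

Several tools come from earlier work. Describing a packing by the axes on which pairs of boxes are separated follows Fekete and Schepers [6]. The logarithmic lower bound uses Stearns's argument for tournaments [15], and the union bound over orderings in our random constructions is modelled on Erdős and Moser [5]. The factor $2$ is obtained by the classical method of packing in layers of decreasing height [3, 13].

Section 2 fixes the terminology. Section 3 contains the proofs, and Section 4 lists the questions that remain.

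## 2. Notations and definitions

The container is $C=[0,W_1]\times\cdots\times[0,W_d]$, and $\rho C$ is obtained by multiplying every $W_i$ by $\rho$. On axis $i$, a placed box $b$ has side $w_i(b)$, lower coordinate $x_i(b)$ and open interval
$$I_i(b)=\big(x_i(b),\,x_i(b)+w_i(b)\big).$$
We write $\log$ for the logarithm to base 2.

**Definition 1 (Separation).** Box $a$ is *below* box $b$ on axis $i$ if $x_i(a)+w_i(a)\le x_i(b)$. Two boxes are *separated* on axis $i$ if one is below the other on that axis.

**Definition 2 (Feasible Packing).** A feasible packing, or simply a *packing*, of a set of boxes places them inside the container so that every two are separated on some axis.

**Definition 3 (Bottom-Left Placement Action).** A bottom-left placement action adds a box $b$ to a packing so that the result is a packing in which $b$ cannot slide in the negative direction of any axis. That is, for every axis $i$, either $x_i(b)=0$, or the lower facet of $b$ on that axis shares a $(d-1)$-dimensional piece with the upper facet of an earlier box.

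Sequences of actions start from the empty container. In such a sequence, every box $b$ and every axis $i$ satisfy
$$x_i(b)=0\qquad\text{or}\qquad x_i(b)=x_i(a)+w_i(a)\ \text{ for some earlier box }a. \tag{1}$$

**Definition 4 (Ordered Packing).** A packing is *ordered* if its boxes can be listed so that, whenever $a$ comes before $b$, box $a$ is below box $b$ on some axis. For $d=3$ this is the robot packing condition of [2].

**Definition 5 (Placement Number).** $F(n,\rho)$ is the largest $k$ with the following property: for every $d$ and every feasible $d$-dimensional instance with $n$ boxes and container $C$, some $k$ of the boxes can be placed into $\rho C$ by bottom-left placement actions.

Definition 5 can be read for oriented or for rotatable boxes, and our bounds hold for both.

## 3. Bottom-left placement theorem in higher dimensions

We begin with four lemmas. For oriented boxes, stretching an axis preserves all the notions of Section 2, so we may take $C=[0,1]^d$ whenever convenient.

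**Lemma 1.** *Given an oriented instance and $\rho\ge1$, the axes can be stretched so that no box fits into $\rho C$ in any orientation other than its given one.*

**Proof.** Start with $C=[0,1]^d$. Let $s$ be the smallest side of any box, choose $L>\rho/s$, and stretch axis $i$ by $L^i$. A permutation other than the identity puts some side $j$ along an axis $i<j$. This side has length at least $sL^{i+1}>\rho L^i$, so it does not fit. $\square$

By Lemma 1, an oriented counterexample yields a rotatable one. A positive result for oriented boxes also applies to rotatable boxes, once we fix the orientations used in a feasible packing. All boxes in the proofs below are therefore oriented.

**Lemma 2.** *If a set of boxes has an ordered packing in a container, then it can be placed into that container by bottom-left placement actions.*

**Proof.** We apply the compactness argument of [8] to one box at a time. Let $b_1,\dots,b_k$ be the list in Definition 4, and let $p_j$ be the vector of lower coordinates of $b_j$ in the ordered packing. We place each $b_j$ at a position that is coordinatewise at most $p_j$.

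Suppose that this has been done for $b_1,\dots,b_{j-1}$. If $b_j$ is put at $p_j$, each of these boxes is still below it on some axis. Hence the set of positions $x$ with $0\le x\le p_j$ at which $b_j$ overlaps no earlier box is nonempty. This set is compact, so it contains a point with the smallest coordinate sum. At that point $b_j$ cannot slide in any negative direction. $\square$

**Lemma 3 (Layer Lemma).** *Suppose that all sides of some $d$-dimensional boxes are at most $\mu$, and that after one box $b^*$ is deleted, the others have total volume at most $1$. Then all the boxes have an ordered packing in $[0,1+\mu]^d$.*

**Proof.** For $d=1$, put the boxes end to end. For $d>1$, call the last side of a box its height and the product of the other sides its base. Call a nonempty set of boxes *light* if its bases sum to at most $1$ after some member is deleted.

Sort the boxes by nonincreasing height. Cut the list into consecutive light runs $L_1,\dots,L_p$, closing a run only when adding the next box would make it not light. Let $f_j$ be the first box of $L_j$ and $h_j$ its height. By induction on $d$, the run $L_j$ has an ordered packing in a layer $[0,1+\mu]^{d-1}\times[0,h_j]$. Stacking the layers gives an ordered packing. Since $h_1\le\mu$, it remains to prove $h_2+\dots+h_p\le1$.

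Let $b^*\in L_t$. For $j<p$, form $L'_j$ from $L_j\cup\{f_{j+1}\}$ by deleting $f_{j+1}$ if $j<t$, deleting $b^*$ if $j=t$, and deleting $f_j$ if $j>t$. The set $L_j\cup\{f_{j+1}\}$ is not light, so the bases in $L'_j$ sum to more than $1$. All heights in $L'_j$ are at least $h_{j+1}$, so its volume exceeds $h_{j+1}$. The sets $L'_j$ are pairwise disjoint and do not contain $b^*$. Their total volume is thus at most $1$, which proves the inequality. $\square$

The last lemma describes a situation in which a box is placed too early.

**Lemma 4 (Trap Lemma).** *Consider a sequence of bottom-left placement actions in $[0,\rho]^d$ and an axis $i$ on which all sides exceed $\rho-1$. Let $a,b,c$ be boxes placed in this order, and suppose that:*

1. *every box placed before $b$, other than $a$, has side $1$ on axis $i$;*
2. *$w_i(a)<w_i(c)$ and $w_i(a)+w_i(b)+w_i(c)>\rho$.*

*Then $b$ is not separated on axis $i$ from both $a$ and $c$.*

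**Proof.** Every lower coordinate on axis $i$ is less than $1$, so it cannot equal the upper coordinate of a box of side $1$. By (1), we have $x_i(a)=0$ and $x_i(b)\in\{0,w_i(a)\}$. If $a$ and $b$ are separated on axis $i$, then $x_i(b)=w_i(a)$. The lengths left on the two sides of $b$ are then $w_i(a)$ and $\rho-w_i(a)-w_i(b)$. Both are smaller than $w_i(c)$. $\square$

We can now answer the question of [8, 9].

**Theorem 1 (Empty Vertex Theorem).** *For all integers $d\ge3$ and $k\ge1$, there is a feasible $d$-dimensional instance with $12k$ boxes such that, in every packing of more than $11k$ of them, no box contains a vertex of the container. In particular, at most $11k$ boxes can be placed by bottom-left placement actions.*

**Proof.** It suffices to treat $d=3$, since we can add axes on which every box is as long as the container. Call the axes $x,y,z$, and let $C=[0,9]^3$ and $\delta=1/k$. Take $2k$ boxes of each of the following six sizes.

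| Class | Outer boxes | Inner boxes |
|---|---|---|
| $X$ | $\delta\times9\times6$ | $\delta\times8\times5$ |
| $Y$ | $6\times\delta\times9$ | $5\times\delta\times8$ |
| $Z$ | $9\times6\times\delta$ | $8\times5\times\delta$ |

We first show that the instance is feasible. For $k=1$, place class $X$ at
$$[0,1]\times[0,9]\times[1,7],\qquad [8,9]\times[0,9]\times[2,8],$$
$$[1,2]\times[1,9]\times[2,7],\qquad [7,8]\times[0,8]\times[2,7].$$
Place classes $Y$ and $Z$ at the images of these boxes under $\tau$ and $\tau^2$, where $\tau(x,y,z)=(z,x,y)$. The projections of class $Y$ onto the $xy$-plane are
$$[1,7]\times[0,1],\quad [2,8]\times[8,9],\quad [2,7]\times[1,2],\quad [2,7]\times[7,8].$$
These four rectangles and the four projections of class $X$ have pairwise disjoint interiors. Applying $\tau$ and $\tau^2$ shows that no other pair of boxes overlaps. For general $k$, cut each of the twelve boxes into $k$ slices of thickness $\delta$.

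Now take any packing of more than $11k$ boxes. In each class it contains more than $3k$ boxes, and more than $k$ outer boxes. Since $8+8>9$ and $5+5>9$, the boxes of class $X$ are pairwise separated on axis $x$. Likewise, those of class $Y$ are pairwise separated on axis $y$.

Let $b$ be an outer box of class $Y$. It leaves a total length of $3$ on axis $x$, so it is separated on that axis from at most $3k$ boxes of class $X$. On axis $z$ it is separated from no box. Hence it is separated on axis $y$ from some box of class $X$. That box has side at least $8$ on axis $y$, so $I_y(b)$ lies in $[0,1]$ or in $[8,9]$. Each of these two intervals has room for at most $k$ boxes of class $Y$. Therefore each contains the $y$-interval of an outer box of class $Y$.

A box of class $Z$ cannot be separated from an outer box of class $Y$ on axis $z$, nor on axis $x$, because $8+6>9$. So it is separated from all of them on axis $y$. Its side on that axis is at least $5$, and hence it touches neither the wall $y=0$ nor the wall $y=9$.

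By the cyclic symmetry of the sizes, no box of class $X$ touches $z=0$ or $z=9$, and no box of class $Y$ touches $x=0$ or $x=9$. Thus no box contains a vertex of $C$. The last assertion follows because the first bottom-left placement action puts a box at the origin. $\square$

Note that Theorem 1 also rules out the more liberal rule that may use corners of all $2^d$ orientations, since its first box must still go to a vertex of the container.

We turn to what can be guaranteed in every dimension.

**Theorem 2.** *For every $n\ge1$:*

1. *$F(n,\rho)\ge\lfloor\log n\rfloor+1$ if $\rho\ge1$;*
2. *$F(n,\rho)\ge2^{\frac12\sqrt{\log n}-2}$ if $\rho\ge4/3$;*
3. *$F(n,\rho)\ge\sqrt n$ if $\rho\ge3/2$;*
4. *$F(n,\rho)=n$ if $\rho\ge2$.*

**Proof.** Fix a packing of $n$ boxes in $[0,1]^d$. An ordered packing remains ordered in a larger container. By Lemma 2, it is therefore enough to find an ordered packing of the required size at the smallest value of $\rho$ in each part.

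*Part 1.* For each pair of boxes, choose one separating axis and draw an arrow from the lower box to the upper one. Any $2^s$ boxes contain a list of $s+1$ boxes in which all arrows point forward. Indeed, for $s\ge1$ pick a box $b$. At least $2^{s-1}$ of the other boxes point to $b$, or $b$ points to at least $2^{s-1}$ of them. Apply induction to these boxes, and put $b$ last or first accordingly. Such a list is an ordered packing.

*Part 2.* Let $r=\lfloor\frac12\sqrt{\log n}\rfloor-1$. The bound is trivial unless $r\ge1$. Put $k=3\cdot2^r$ and $M=2k^4$. Then $M\le2^{4r+8}$, so $M^r\le2^{4(r+1)^2}\le n$. It suffices to prove the following statement for $s=0,1,\dots,r$:

> In any dimension, among any $M^s$ boxes packed in the unit cube, some $2^s$ have an ordered packing in the cube of side $4/3$.

This is clear for $s=0$. Let $s\ge1$, and call a box *short* on an axis if its side there is at most $2/3$.

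Suppose first that at least $2kM^{s-1}$ boxes are short on some axis $i$. A finite family of intervals either has $k$ pairwise disjoint members or can be pierced by fewer than $k$ points. Apply this to the intervals $I_i(b)$ of the short boxes. In the first case, $k\ge2^s$ boxes already form an ordered packing. In the second case, $2M^{s-1}$ of the intervals have a common point, and the corresponding boxes still form a packing when axis $i$ is deleted. Split them into two groups of size $M^{s-1}$. By induction, each group contains $2^{s-1}$ boxes with an ordered packing on the remaining axes. Give the first group the coordinate $x_i=0$ and the second $x_i=2/3$. The result is an ordered packing of $2^s$ boxes.

Suppose now that fewer than $2kM^{s-1}$ boxes are short on each axis. Assign a separating axis to every pair, and choose $k$ distinct boxes uniformly at random. Given two of the chosen boxes, a specified third one is short on their assigned axis with probability at most
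$$\frac{2kM^{s-1}}{M^s-2}\le\frac{4k}{M}.$$
There are fewer than $k^3/2$ ways to specify a pair and a third box, and $(k^3/2)(4k/M)=1$. So we can choose $k$ boxes for which none of these events occurs. Discard all other boxes. Call an axis *used* if it is assigned to a remaining pair. At most two boxes are short on each used axis. Call a box *thin* if it has side at most $1/3$ on some used axis.

- If at least $2\cdot2^r$ boxes are thin, choose such an axis for each of them. No axis is chosen more than twice, so $2^r$ thin boxes have distinct chosen axes. Give each of these boxes coordinate $1$ on its own axis and $0$ on all other axes. They fit into the cube of side $4/3$. On the axis of any one of them, all the others are below it, so the packing is ordered.
- Otherwise, list $2^r$ boxes that are not thin. On the axis assigned to any two of them, both sides exceed $1/3$ and their sum is at most $1$, so both boxes are short. Distinct pairs therefore have distinct assigned axes. For each pair, give the later box coordinate $2/3$ on the assigned axis, and set all other coordinates to $0$. This is an ordered packing in the cube of side $4/3$.

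*Part 3.* Define the *type* of a box as $S(b)=\{i:w_i(b)\le1/2\}$.

If at least $\sqrt n$ types occur, take one box of each type. Put $x_i(b)=1$ for $i\in S(b)$ and $x_i(b)=0$ otherwise, and list the boxes by nondecreasing $|S(b)|$. They lie in $[0,3/2]^d$. If $a$ comes before $b$, there is an axis in $S(b)\setminus S(a)$, and $a$ is below $b$ on it.

Otherwise, more than $\sqrt n$ boxes have the same type $S$. No two of them are separated on an axis outside $S$. Hence $S\neq\emptyset$, and their projections onto the axes in $S$ form a packing in a unit cube, of total volume at most $1$. Apply Lemma 3 to these projections with $\mu=1/2$, and use coordinate $0$ on the other axes.

*Part 4.* Apply Lemma 3 to all the boxes with $\mu=1$. $\square$

The next two theorems give the upper bounds corresponding to parts 1 and 2. We use two standard inequalities. By the Chernoff bounds, a binomial variable $N$ with mean $\mu$ satisfies
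$$\Pr[N\ge2\mu]\le e^{-\mu/3},\qquad \Pr[N\le\mu/2]\le e^{-\mu/8}. \tag{2}$$
By McDiarmid's inequality [12], if $N$ is a function of $s$ independent variables and changing one variable changes $N$ by at most $c$, then for $\lambda>0$,
$$\Pr[N\le \mathbb E N-\lambda]\le e^{-2\lambda^2/(sc^2)}. \tag{3}$$

**Theorem 3.** *Let $1\le\rho<4/3$ and $t=\lfloor1024\ln(2n^3)\rfloor+1$. There is a feasible instance with $n$ boxes in dimension $2tn$ such that no $3t$ boxes can be placed into $\rho C$ by bottom-left placement actions.*

**Proof.** Choose $\varepsilon>0$ with $\rho<4/3-2\varepsilon$, and let $C$ be the unit cube. Each box *owns* $2t$ axes, on which it has side $1/3$. Independently for every pair of boxes, make two independent uniform choices:

- one of the $4t$ axes owned by the two boxes, called the axis of the pair;
- one of the lengths $2/3-\varepsilon$ (*narrow*) and $2/3$ (*wide*).

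On the axis of the pair, the member that is not the owner receives the chosen length. All remaining sides are $1$.

Every outcome is feasible. On each axis, put the owner at $2/3$ and all other boxes at $0$. Then each pair is separated on its axis.

In $\rho C$, a pair can be separated *only* on its axis. On an axis owned by neither member, their sides sum to at least $4/3-2\varepsilon>\rho$. On any other axis owned by one of them, their sides sum to $4/3>\rho$.

Fix a list of $3t$ distinct boxes and a box $b$ in its middle third. Call an axis owned by $b$ *ready* if exactly one box before $b$ has side less than $1$ on it, and that side is narrow. Call $b$ *trapped* if some box in the last third is wide on a ready axis of $b$. In that case, $b$ must be separated on this axis from both the narrow box and the wide box. Lemma 4 applies, since $1/3>\rho-1$ and $5/3-\varepsilon>\rho$. So a list with a trapped box cannot be placed in the listed order.

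Let $s$ be the number of boxes before $b$, so that $t\le s<2t$, and let $N$ be the number of ready axes of $b$. Then
$$\mathbb EN=2t\cdot\frac{s}{8t}\Big(1-\frac1{4t}\Big)^{s-1}\ge\frac t8 .$$
The variable $N$ depends on the choices for $s$ pairs, and changing the choices for one pair changes $N$ by at most $2$. By (3),
$$\Pr[N\le t/16]\le e^{-t/1024}.$$
Condition on these choices, with $N>t/16$. Each of the last $t$ boxes is then wide on a ready axis of $b$ with probability $N/(8t)>1/128$, independently of the others. Hence
$$\Pr[b\text{ is not trapped}]\le e^{-t/1024}+e^{-t/128}\le2e^{-t/1024}.$$

Whether $b$ is trapped depends only on the pairs $\{a,b\}$ with $a$ before $b$ or in the last third. For different boxes $b$ in the middle third, these sets of pairs are disjoint, so the events are independent. The expected number of lists without a trapped box is therefore at most
$$n^{3t}\big(2e^{-t/1024}\big)^t=\big(2n^3e^{-t/1024}\big)^t<1.$$
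For some outcome, every list has a trapped box. $\square$

For $\rho\ge4/3$, a side of length $1/3$ fits next to any other side, and this construction no longer works. The next one uses only sides equal to $1$ or close to $1/2$. The new difficulty is that many boxes may have a small side on the same axis, which gives them further ways to avoid one another.

**Theorem 4.** *Let $1\le\rho<3/2$. For all sufficiently large $n$,*
$$F(n,\rho)<2^{8\lceil\sqrt{2\log n}\,\rceil}.$$

**Proof.** Choose $\varepsilon>0$ with $\rho<3/2-3\varepsilon$, and put
$$r=\lceil\sqrt{2\log n}\,\rceil,\qquad q=2^r,\qquad u=q^7,\qquad K=q^8,\qquad m=q^{12}.$$
Then $q^r\ge n^2$, and $q/\ln n\to\infty$ as $n\to\infty$.

*Step 1: the instance.* The container is the unit cube. There are $m$ *main* axes. Independently for every box and every main axis, give the box one of the labels $\alpha,\beta,\gamma$, each with probability $1/(3K)$, and otherwise no label. The label determines the side of the box and its place in a reference packing.

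| Label | $\alpha$ | $\beta$ | $\gamma$ | none |
|---|---|---|---|---|
| Side | $1/2-\varepsilon$ | $1/2$ | $1/2$ | $1$ |
| Lower coordinate | $0$ | $1/2$ | $0$ | $0$ |

Two boxes *clash* if, on some main axis, one has label $\beta$ and the other has label $\alpha$ or $\gamma$. Such boxes are separated in the reference packing. For every pair that does not clash, add a *private* axis. On it, the two boxes have side $1/2$ and occupy different halves, while all other boxes have side $1$. Every outcome is thus feasible.

*Step 2: two properties of the labels.* Fix a list $\sigma$ of $K$ distinct boxes and a set $U$ of $u$ boxes from $\sigma$. The *load* $s_i$ of a main axis $i$ is the number of boxes of $\sigma$ labelled on it. The axis *covers* each pair of these boxes. We call a main axis:

- *heavy* if $s_i>6q$;
- a *candidate* if $s_i=3$ and its three labelled boxes from $\sigma$ belong to $U$ and carry the labels $\alpha,\beta,\gamma$ in the order of $\sigma$;
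- *clean* if it is a candidate and none of its three pairs is covered by another non-heavy main axis.

We claim that there is an outcome in which, for all $\sigma$ and $U$,

(i) the loads of the heavy axes sum to at most $rK$, and

(ii) some axis is clean.

For (i), let $H$ be the sum of the heavy loads. Each load is binomial with parameters $K$ and $1/K$, so $\Pr[s_i=j]\le1/j!\le(e/j)^j$. The loads are independent, and therefore, for large $n$,
$$\mathbb E\,q^H\le\Big(1+\sum_{j>6q}(eq/j)^j\Big)^m\le(1+2^{-6q})^m\le2.$$
By Markov's inequality, (i) fails for the fixed $\sigma$ with probability at most $2q^{-rK}\le2n^{-2K}$.

For (ii), the total load is binomial with mean $m$. By (2), it exceeds $2m$ with probability at most $e^{-m/3}$. For large $n$, each main axis is a candidate with probability
$$\binom u3\frac1{(3K)^3}\Big(1-\frac1K\Big)^{K-3}\ge\frac1{600q^3}.$$
So the number $N$ of candidates is binomial with mean at least $Kq/600$. By (2), we have $N<Kq/1200$ with probability at most $e^{-Kq/4800}$.

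Condition on the set of candidates and on the labels on all other main axes. This determines $N$ and the total load. Assume that $N\ge Kq/1200$ and that the total load is at most $2m$. The triples on the candidates are now independent uniform three-element subsets of $U$. The non-heavy main axes that are not candidates cover at most $3q\cdot2m=6qm$ pairs, since $\binom{s_i}2\le3qs_i$ for each of them.

Reveal the candidate triples one at a time. Call a triple *bad* if one of its pairs is covered by a non-heavy non-candidate main axis or by an earlier candidate, and *good* otherwise. Whatever has been revealed, the next triple is bad with probability at most
$$\frac{3(6qm+3m)}{\binom u2}=O(1/q),$$
which is at most $2^{-8}$ for large $n$. Hence the probability that at least $N/4$ triples are bad is at most $2^N(2^{-8})^{N/4}=2^{-N}$.

Suppose that fewer than $N/4$ triples are bad. No two good triples share a pair, so each bad triple shares a pair with at most three good ones. There are more than $3N/4$ good triples. One of them therefore shares no pair with a bad triple, and its axis is clean.

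Consequently, for large $n$, property (ii) fails for the fixed $\sigma$ and $U$ with probability at most
$$e^{-m/3}+e^{-Kq/4800}+2^{-Kq/1200}\le n^{-2K}.$$
There are at most $(2n)^K$ choices of $\sigma$ and $U$, and $3(2n)^Kn^{-2K}<1$ for large $n$. This proves the claim. Fix an outcome satisfying it.

*Step 3: no $K$ boxes can be placed.* Suppose that a list $\sigma$ of $K$ boxes has been placed into $\rho C$, in the listed order, by bottom-left placement actions. For each heavy axis $i$, choose $z_i\in\{\rho/3,2\rho/3\}$ independently and uniformly.

Every side exceeds $\rho/3$, so $I_i(b)$ contains at least one of these two points. If $b$ is unlabelled on axis $i$, then $I_i(b)$ contains both, because $1>2\rho/3$. Let $h(b)$ be the number of heavy axes on which $b$ is labelled. With probability at least $2^{-h(b)}$, we have $z_i\in I_i(b)$ for every heavy axis $i$. By (i) and convexity, the expected number of such boxes is at least
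$$\sum_{b\in\sigma}2^{-h(b)}\ge K2^{-r}=u.$$
So there is a set $U$ of $u$ boxes from $\sigma$, no two of which are separated on a heavy axis.

By (ii), there is a clean axis $i$ for $\sigma$ and $U$. Let $a,b,c$ be its three boxes, labelled $\alpha,\beta,\gamma$, and consider either of the pairs $\{a,b\}$ and $\{b,c\}$. The pair lies in $U$, so it is not separated on a heavy axis. It clashes, so it has no private axis of its own. On every private axis, and on every non-heavy main axis other than $i$, one of its members therefore has side $1$. The two sides then sum to at least $3/2-\varepsilon>\rho$, which excludes separation.

Hence $b$ is separated on axis $i$ from both $a$ and $c$. But $a,b,c$ are placed in this order, they have sides $1/2-\varepsilon$, $1/2$, $1/2$ on axis $i$, and all other boxes of $\sigma$ have side $1$ there. This contradicts Lemma 4. $\square$

**Theorem 5 (Bottom-Left Placement Theorem in Higher Dimensions).** *Fix $\rho\ge1$. For oriented boxes and for rotatable boxes, the placement number, taken over all dimensions, satisfies the following as $n\to\infty$:*
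$$
\begin{array}{ll}
F(n,\rho)=\Theta(\log n) & \text{if } 1\le\rho<4/3,\\[2pt]
F(n,\rho)=2^{\Theta(\sqrt{\log n})} & \text{if } 4/3\le\rho<3/2,\\[2pt]
\sqrt n\le F(n,\rho)\le n & \text{if } 3/2\le\rho<2,\\[2pt]
F(n,\rho)=n & \text{if } \rho\ge2.
\end{array}
$$

**Proof.** Theorem 2 gives the lower bounds. Theorems 3 and 4 give the two nontrivial upper bounds, and Lemma 1 transfers them to rotatable boxes. $\square$

Note that Theorems 1, 3 and 4 use bottom-left placement only through condition (1). They therefore hold for every rule that takes each coordinate of a new box from a lower wall or from the upper face of an earlier box, even without contact. The extreme point rule of Crainic et al. [4] is an example.

Finally, we show that only a constant factor is lost when the dimension is fixed.

**Theorem 6.** *The boxes of a feasible $d$-dimensional instance can be divided into at most $3^d$ groups, each of which can be placed into the original container by bottom-left placement actions. In particular, at least $n/3^d$ boxes can be placed.*

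**Proof.** Let $C=[0,1]^d$. By Lemma 3, all boxes have an ordered packing in $[0,2]^d$. Each interval $I_i(b)$ lies in $[0,1]$, lies in $[1,2]$, or contains the point $1$. Group the boxes according to these alternatives on all $d$ axes.

Within a group, keep the coordinates on axes of the first kind, subtract $1$ on axes of the second kind, and set them to $0$ on axes of the third kind. No pair in the group was separated on an axis of the third kind, so we obtain an ordered packing in $C$. Now apply Lemma 2. $\square$

## 4. Open problem

Together with [8], Theorem 1 shows that bottom-left placement is complete exactly when $d\le2$. Theorem 5 shows that, over all dimensions, the guaranteed number of placed boxes changes its order of growth at the factors $4/3$ and $3/2$.

We have not determined the smallest enlargement that allows *all* boxes to be placed in every dimension. By Theorem 5 it lies between $3/2$ and $2$. Is $F(n,3/2)=n$ for every $n$? Also, the instance of Theorem 1 consists of flat plates. Is bottom-left placement complete in three dimensions when all boxes are cubes?
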